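\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Scheduled DONE: Exact Limits and Momentum-Free Acceleration for Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DONE approximates the Newton direction by averaging Richardson iterations that run separately on the edge workers. It measures heterogeneity by the matrix variance $\nu$ of the local Hessians. In this work, we determine how fast such averaging can converge on $\lambda$-strongly convex quadratics, in terms of $s=\sqrt\nu/\lambda$. First, we find the exact minimax error after $T$ iterations. It rules out an $O(\log\log\frac1\epsilon)$ complexity, and every fixed local solver needs $\Omega(s\log\frac1\epsilon)$ iterations. Second, we show that DONE breaks the latter barrier when only its number of local iterations varies. With a unit server step and no momentum, $O(s^{0.747}\log\frac1\epsilon)$ iterations suffice for $s\ge1$. Finally, varying a local regularization parameter instead gives $O(\sqrt s\log\frac1\epsilon)$ iterations, within a factor $\sqrt2$ of the exact limit. This result rests on a sharp Chebyshev inequality for ordered products of noncommuting matrices.
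\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Richardson Iteration, Lower Bounds, Chebyshev Acceleration.
\end{IEEEkeywords}

Edge workers compute cheaply and communicate expensively. The DONE algorithm of Dinh \emph{et al.}~\cite{done} exploits this imbalance. Every worker applies $R$ Richardson iterations to its own Hessian and the global gradient, and the aggregator averages the results. After a damped phase, the average is added to the model with a unit step. The analysis in~\cite{done} bounds the averaging error by $O(\nu/R^2)$ and concludes that enough local work recovers quadratic convergence.

This leads us to ask: \emph{How much communication can local Richardson iterations actually save?} Two effects compete. A short local run is stable but makes little progress in flat directions. A long run makes progress there, but overshoots in directions where the workers disagree about the curvature. It is tempting to alternate short and long runs, as one alternates step sizes in gradient descent. However, runs of different lengths produce different preconditioners. These do not commute, so the classical polynomial analysis does not apply.

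Our goal is to find the limit of averaging methods and to see how closely the local parameters alone can approach it. With $s=\sqrt\nu/\lambda$, our results are as follows.
\begin{itemize}
\item We find the \emph{exact minimax error} of averaging methods with arbitrary local matrix functions. A method that uses the same function in every iteration needs at least $\frac s4\log\frac1\epsilon$ iterations.
\item We show that \emph{moving the synchronization times is enough to accelerate}. A recursive schedule for $R$ reduces the factor $s$ to $s^{0.747}$ for arbitrary Hessians. The local step size is fixed, the aggregator only averages, and the total local work keeps its order.
\item We show that \emph{plain averaging can reach the optimal order} $\sqrt s$ if the workers sweep a regularization parameter monotonically through Chebyshev nodes. The same conclusion holds for DANE~\cite{dane}.
\end{itemize}

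\section{Related Work}

\textbf{Averaging methods.} On quadratics, DONE with a unit step coincides with drift-corrected local gradient descent, as used in FedLin~\cite{fedlin} and in SCAFFOLD~\cite{scaffold} with fresh control variates. Exact local solves give GIANT~\cite{giant}, and regularized solves give DANE. The quantity $\sqrt\nu$ is also known as the averaged Hessian dissimilarity. Jiang \emph{et al.}~\cite{jiang} prove an $\tilde O(s)$ bound for DANE, and Tovmasyan \emph{et al.}~\cite{sharp} give sharp non-accelerated rates for SCAFFOLD under the same measure. We know of no earlier bound that is sublinear in $s$ and is obtained by changing only the local parameters of these methods.

\textbf{Acceleration and lower bounds.} Arjevani and Shamir~\cite{as} prove a lower bound of order $\sqrt s\log\frac1\epsilon$ for a broad class of distributed methods. This order is reached with conjugate gradients or momentum~\cite{disco,kovalev,sdane}. Our Theorem~\ref{thm:limit} supplies the exact value for averaging methods; its order is not new. ProxSkip~\cite{proxskip} accelerates through local steps and persistent control variates, with a rate governed by the condition number.

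\textbf{Step-size schedules.} Young~\cite{young} accelerated the Richardson iteration with Chebyshev steps. Altschuler and Parrilo~\cite{silver} and Grimmer \emph{et al.}~\cite{grimmer} accelerate gradient descent on convex functions by recursively placing one long step between shorter schedules. We borrow that pattern, and the idea of certifying it by a combination of quadratic inequalities~\cite{pep}. In these works every step uses the same metric, whereas ours changes with the length of the step.

\section{Scheduled DONE and the Limits of Averaging}

\subsection{Optimization Problem}

The $n$ workers minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i$ is quadratic with Hessian $A_i$. We write $\E$ for the average over workers, $A\doteq\E A_i$, and $w^*$ for the minimizer. The symbol $\norm\cdot$ denotes the Euclidean or the spectral norm.

\begin{assumption}\label{asm}
We have $\lambda I\preceq A_i\preceq LI$ for all $i$, with $\lambda>0$, and
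\[
\norm{\E A_i^2-A^2}=\norm{\E(A_i-A)^2}\le\nu .
\]
\end{assumption}

The variance never exceeds $(L-\lambda)^2/4$, so we take $0<2\sqrt\nu\le L-\lambda$. Define
\[
\kappa\doteq\frac L\lambda,\qquad s\doteq\frac{\sqrt\nu}{\lambda},\qquad u\doteq\arcosh\Bigl(1+\frac1s\Bigr).
\]
For large $s$, we have $u\sim\sqrt{2/s}$.

\subsection{Richardson and Chebyshev Iteration Review}

Starting from zero, $R$ Richardson iterations with step $\alpha$ for the system $Hx=g$ return $\phi_{\alpha,R}(H)g$, where
\begin{equation}\label{eq:phi}
\phi_{\alpha,R}(y)\doteq\alpha\sum_{r=0}^{R-1}(1-\alpha y)^r=\frac{1-(1-\alpha y)^R}{y}.
\end{equation}
For $0<a<b$, the $T$ Chebyshev nodes of $[a,b]$, in increasing order, are
\begin{equation}\label{eq:nodes}
x_j=\frac{b+a}2-\frac{b-a}2\cos\frac{(2j-1)\pi}{2T},\quad 1\le j\le T.
\end{equation}
Let $\Ch_T$ be the Chebyshev polynomial of degree $T$, and let $\vartheta\doteq\arcosh\frac{b+a}{b-a}$. Then
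\begin{equation}\label{eq:cheb}
\prod_{j=1}^T\Bigl(1-\frac c{x_j}\Bigr)=\frac1{\cosh T\vartheta}\,\Ch_T\Bigl(\frac{b+a-2c}{b-a}\Bigr).
\end{equation}
The maximum modulus of \eqref{eq:cheb} over $c\in[a,b]$ is $1/\cosh T\vartheta$. No polynomial of degree at most $T$ with value $1$ at $0$ has a smaller one.

\subsection{Scheduled DONE Algorithm}

Alg.~\ref{alg} lets the parameters of DONE depend on $t$, and it allows a shift $\mu_t\ge0$. The pure Newton phase of~\cite{done} is the case $\eta_t=1$, $\mu_t=0$ with constant $\alpha$ and $R$. Each iteration uses two communication rounds.

\begin{algorithm}[t]
\caption{Scheduled DONE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $w_0$ and a schedule $(\alpha_t,R_t,\mu_t,\eta_t)_{0\le t<T}$
\For{$t=0,\dots,T-1$}
\State Aggregate and broadcast $g_t=\nabla f(w_t)$
\For{each worker $i$, in parallel}
\State $d_i\gets0$, \ $H_i\gets\nabla^2f_i(w_t)+\mu_tI$
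\State Repeat $R_t$ times: $d_i\gets d_i-\alpha_t(H_id_i+g_t)$
\EndFor
\State Aggregate and broadcast $w_{t+1}=w_t+\eta_t\,\E d_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}
An \emph{averaging method} is an iteration
\[
w_{t+1}=w_t-\E[\phi_t(A_i)]\,\nabla f(w_t),
\]
where the $\phi_t$ are arbitrary real functions chosen from $\lambda,L,\nu,T$. It is \emph{stationary} if $\phi_t$ does not depend on $t$. With $e_t\doteq A^{1/2}(w_t-w^*)$, its \emph{worst-case error} $\mathcal E_T$ is the supremum of $\norm{e_T}/\norm{e_0}$ over all $n$, $d$, $w_0\ne w^*$ and all losses satisfying Assumption~\ref{asm}.
\end{definition}

Alg.~\ref{alg} has $\phi_t(y)=\eta_t\phi_{\alpha_t,R_t}(y+\mu_t)$. Every averaging method satisfies
\[
e_{t+1}=(I-B[\phi_t])e_t,\quad B[\phi]\doteq A^{1/2}\,\E[\phi(A_i)]\,A^{1/2}.
\]
The variance enters our upper bounds only through the next lemma.

\begin{lemma}\label{lem:spec}
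Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(a)] $I\preceq B[1/y]\preceq\frac{(1+s)^2}{1+2s}I$.
\item[(b)] If $\mu>0$ and $\mu(\lambda+\mu)>\nu$, then $B[1/(y+\mu)]\prec I$.
\item[(c)] If $0<\alpha\le1/L$ and $\tau=\alpha R$, then
\[
\frac{\tau\lambda}{1+\tau\lambda}I\preceq B[\phi_{\alpha,R}]\preceq\Bigl(1+\frac{\tau\sqrt\nu}2\Bigr)I .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:limit}
The minimum of $\mathcal E_T$ over all averaging methods is
\[
\frac1{\cosh 2Tu}.
\]
Over stationary averaging methods, the minimum is
\[
\frac1{(\cosh2u)^T}=\Bigl(\frac{s^2}{s^2+4s+2}\Bigr)^T .
\]
Both are attained by damped exact solves $\phi_t(y)=\eta_t/y$. Both lower bounds hold already for $d=1$.
\end{theorem}

The proofs are in Sections~\ref{pf:spec} and~\ref{pf:limit}. We draw three consequences.
\begin{itemize}
\item The averaging error has a floor. For any $\alpha$ and $R$, the worst-case relative error of the averaged direction is at least $s^2/(s^2+4s+2)$. For a concrete case, take two workers with $A_1=3$ and $A_2=9$, set $\alpha=1/R$, and let $R\to\infty$. The centralized Richardson iterate tends to $1-e^{-6}$ times the Newton direction. The averaged iterate tends to $1-e^{-3}+\frac13(1-e^{-9})>1.28$ times that direction. Hence the $O(\nu/R^2)$ estimate in~\cite[Thm.~1]{done} does not hold as stated. We use no result from~\cite{done}.
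\item For each $\nu>0$, the worst-case convergence is at best linear. In particular, $O(\log\log\frac1\epsilon)$ iterations do not suffice for ridge regression.
\item Since $\cosh2u\le(1+2/s)^2\le e^{4/s}$, a stationary method needs $T\ge\frac s4\log\frac1\epsilon$ to reach $\mathcal E_T\le\epsilon$. For $s\ge1$, Lemma~\ref{lem:spec}(c) shows that DONE attains this order with $\alpha R=1/\sqrt\nu$.
\end{itemize}

\section{Convergence and Complexity Analysis}

The optimal method in Theorem~\ref{thm:limit} keeps one preconditioner and lets the aggregator rescale it, so its iteration matrices commute. In this section we set $\eta_t=1$. The aggregator only averages, and any acceleration must come from the workers.

\subsection{Convergence analysis}

We need two inequalities for products of noncommuting matrices. The first shows that one long run can be inserted safely among four copies of a shorter schedule.

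\begin{lemma}\label{lem:rec}
Let $W$ be symmetric and $B\succeq0$, with $W(I+\frac56B)W\preceq I$. Then $W'\doteq W^2(I-B)W^2$ satisfies
\[
W'\bigl(I+\tfrac{16}3B\bigr)W'\preceq I .
\]
\end{lemma}

The second extends the Chebyshev bound with no loss in the constant.

\begin{lemma}\label{lem:cheb}
Let
\[
F(x)=I-\sum_{k=1}^m\frac{K_k}{x+p_k},\qquad K_k\succeq0,\quad p_k\ge0 .
\]
Suppose that $F(a)\preceq0\prec F(b)$, where $0<a<b$. Then the increasing nodes \eqref{eq:nodes} satisfy
\[
\norm{F(x_1)F(x_2)\cdots F(x_T)}\le\frac1{\cosh T\vartheta}.
\]
\end{lemma}

The proofs are in Sections~\ref{pf:rec} and~\ref{pf:cheb}. The case $m=1$, $p_1=0$ of Lemma~\ref{lem:cheb} is \eqref{eq:cheb}, so the bound is sharp. In general the factors have no common eigenbasis, and our proof depends on their monotone order.

\subsection{Complexity analysis}

We first change only the number of local iterations. Set
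\begin{gather*}
R^{(0)}=\lceil L/\sqrt\nu\,\rceil,\qquad \alpha=1/(R^{(0)}\sqrt\nu),\\
R^{(1)}=2R^{(0)},\qquad R^{(k+1)}=\bigl\lfloor\tfrac{32}5R^{(k)}\bigr\rfloor\quad(k\ge1).
\end{gather*}
Define lists of run lengths by $\Sigma_0=(R^{(0)})$ and
\[
\Sigma_k=\bigl(\Sigma_{k-1},\Sigma_{k-1},R^{(k)},\Sigma_{k-1},\Sigma_{k-1}\bigr).
\]
Let $K$ be the least $k\ge1$ with $\alpha R^{(k)}\lambda\ge2$.

\begin{theorem}\label{thm:R}
Let Assumption~\ref{asm} hold with $s\ge1$. Run Alg.~\ref{alg} with $\eta_t=1$, $\mu_t=0$, $\alpha_t=\alpha$, and with $R_t$ cycling through $\Sigma_K$. Each cycle at least halves $\norm{e_t}$. It has at most $36s^\gamma$ iterations, where
\[
\gamma=\frac{\log4}{\log(32/5)}<0.747,
\]
and it costs each worker at most $96\kappa$ Richardson steps.
\end{theorem}

The proof is in Section~\ref{pf:R}. The order of the local work cannot be improved when $\eta_t=1$, $\mu_t=0$ and $\alpha_t\le1/L$: if all $A_i=\lambda I$, the error is at least $(1-1/\kappa)^{\sum_tR_t}$.

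We next vary the shift. Let
\begin{equation}\label{eq:mu}
\bar\mu\doteq\frac{2\lambda s^2}{2s+1},\qquad \mu_t=\bar\mu\cos^2\frac{(2t+1)\pi}{4T}.
\end{equation}

\begin{theorem}\label{thm:mu}
For every $s>0$ and $T\ge1$, the averaging method $\phi_t(y)=1/(y+\mu_t)$ has
\[
\mathcal E_T\le\frac1{\cosh(\sqrt2\,Tu)} .
\]
Alg.~\ref{alg} with the shifts \eqref{eq:mu}, $\eta_t=1$, $\alpha_t=1/(2L)$ and $R_t=R$ satisfies the same bound with the additional term $T(1+s)^Te^{-R/(2\kappa)}$.
\end{theorem}

The proof is in Section~\ref{pf:mu}. The first method is DANE with a decreasing regularization parameter. By Theorem~\ref{thm:limit}, it achieves in $\lceil\sqrt2\,T\rceil$ iterations any worst-case error that an averaging method achieves in $T$. For $s\ge1$, a sweep with $T=\lceil2/u\rceil=O(\sqrt s)$ and a suitable $R=O(\kappa\sqrt s\log 2s)$ halves the error, and it can be repeated.

When the Hessians commute, the optimal order needs no shift. It is enough to vary $\alpha$, the parameter that is tuned in~\cite{done}.

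\begin{theorem}\label{thm:alpha}
Let Assumption~\ref{asm} hold with commuting $A_i$. Let $x_1,\dots,x_T$ be the Chebyshev nodes of $[\lambda,\lambda+2\sqrt\nu]$. Then Alg.~\ref{alg} with $\eta_t=1$, $\mu_t=0$, $R_t=R=\lceil\kappa\rceil$ and $\alpha_t=1/(Rx_{t+1})$ satisfies
\[
\norm{e_T}\le2\exp\Bigl(-\frac T{2\sqrt{2s+1}}\Bigr)\norm{e_0}.
\]
\end{theorem}

The proof is in Section~\ref{pf:alpha}. The matching lower bound is the case $d=1$ of Theorem~\ref{thm:limit}.

\subsection{Comparison with other distributed methods}

\begin{table}[t]
\centering
\caption{Iteration complexity on quadratics for $s\ge1$, omitting the factor $\log(1/\epsilon)$.}
\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Method}&\textbf{Aggregator}&\textbf{Iterations}\\\hline
Best stationary rule (Thm.~\ref{thm:limit})&fixed step&$\Theta(s)$\\
Accelerated methods~\cite{kovalev,sdane}&momentum&$\tilde O(\sqrt s)$\\
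Exact solves (Thm.~\ref{thm:limit})&varying step&$\Theta(\sqrt s)$\\\hline
Varying $R_t$ (Thm.~\ref{thm:R})&averages only&$O(s^{0.747})$\\
Varying $\mu_t$ (Thm.~\ref{thm:mu})&averages only&$\Theta(\sqrt s)$\\
Varying $\alpha_t$, commuting (Thm.~\ref{thm:alpha})&averages only&$\Theta(\sqrt s)$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the bounds. They describe what local computation can achieve in principle, and we report no experiments. The sweep \eqref{eq:mu} can produce large intermediate iterates, and our guarantee for it requires very accurate local solves. We therefore do not claim that it is preferable to momentum in practice.

The upper bounds also describe the pure Newton phase for twice continuously differentiable losses, such as regularized logistic regression. Take $A_i=\nabla^2f_i(w^*)$. One iteration of Alg.~\ref{alg} fixes $w^*$ and is differentiable there, with the same derivative as in the quadratic case. A finite schedule with factor $\rho<1$ on quadratics thus has any factor $\rho'\in(\rho,1)$ in a small enough neighborhood of $w^*$. We make no global claim for such losses.

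\section{Conclusion}

We determined the exact worst-case error of averaging methods in terms of the Hessian variance. Local work cannot give quadratic convergence, and a fixed local solver cannot improve on order $s$. Scheduling the local solver does improve on it, with no help from the aggregator, and a schedule of shifts comes within a factor $\sqrt2$ of the limit. One gap remains. For unshifted DONE with a unit server step and noncommuting Hessians, we have only placed the best exponent of $s$ between $1/2$ and $0.747$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:spec}}\label{pf:spec}

We use the standard inequality $\E[X_i^{-1}]\succeq(\E X_i)^{-1}$ for $X_i\succ0$. It gives the lower bound in (a).

The upper bounds in (a) and (b) follow the strengthened Cauchy--Schwarz argument for block preconditioners~\cite{axelsson}. Fix $\mu\ge0$ and $v\ne0$. Let
\[
P=\E(A_i+\mu I)^{-1},\quad z=Pv,\quad h_i=(A_i+\mu I)^{-1}v-z,
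\]
so that $\E h_i=0$. Put
\begin{gather*}
a_1=z^\top Az,\quad a_2=\E h_i^\top A_ih_i,\quad c=\E h_i^\top A_iz,\\
m_1=\norm z^2>0,\quad m_2=\E\norm{h_i}^2 .
\end{gather*}
Expanding $v^\top Pv=\E(z+h_i)^\top(A_i+\mu I)(z+h_i)$ gives
\begin{equation}\label{eq:split}
v^\top Pv=a_1+2c+a_2+\mu(m_1+m_2).
\end{equation}
Since $\E h_i=0$, we may replace $A_i$ in the definition of $c$ by $A_i-A$ or by $A_i-\lambda I\succeq0$. The Cauchy--Schwarz inequality then gives
\[
|c|\le\sqrt{\nu m_1m_2},\qquad |c|\le\sqrt{(a_1-\lambda m_1)(a_2-\lambda m_2)} .
\]
We add $1/s$ times the first bound to the second and apply Cauchy--Schwarz in $\mathbb R^2$. This yields $(1+1/s)|c|\le\sqrt{a_1a_2}$. For $\mu=0$, \eqref{eq:split} now implies
\[
v^\top Pv\ge\Bigl(1-\frac{s^2}{(1+s)^2}\Bigr)a_1=\frac{1+2s}{(1+s)^2}\,v^\top PAPv .
\]
Thus $B=A^{1/2}PA^{1/2}\succ0$ satisfies $B\succeq\frac{1+2s}{(1+s)^2}B^2$, which proves (a).

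If $\mu(\lambda+\mu)>\nu$, then \eqref{eq:split} gives
\[
v^\top Pv-a_1\ge\mu m_1-2\sqrt{\nu m_1m_2}+(\lambda+\mu)m_2>0 .
\]
Hence $B\succ B^2$, which proves (b).

For (c), write $\phi=\phi_{\alpha,R}$. On $[0,L]$ we have $(1-\alpha y)^R\le1/(1+\tau y)$, so $\phi(y)\ge\tau/(1+\tau y)$. Therefore $B[\phi]\succeq\tau A(I+\tau A)^{-1}$, which gives the lower bound. Next, $B[\phi]$ is similar to
\[
\E[\phi(A_i)]A=\E[\phi(A_i)A_i]-\E\bigl[(\phi(A_i)-\tfrac\tau2I)(A_i-A)\bigr].
\]
The first term has norm at most $1$, because $0\le y\phi(y)\le1$. The second has norm at most $\tau\sqrt\nu/2$, because $0\le\phi\le\tau$ and $\E\norm{(A_i-A)v}\le\sqrt\nu\norm v$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

Let $d=1$. Give a fraction $p$ of the workers the Hessian $\lambda+2\sqrt\nu$, and give the others the Hessian $\lambda$. The variance is $4\nu p(1-p)\le\nu$, and $A=\lambda+2p\sqrt\nu$.

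For any $\phi_t$, the average $\E\phi_t(A_i)$ is affine in $p$, and hence equals $\ell_t(A)$ for an affine function $\ell_t$. So
\[
e_T/e_0=\prod_{t<T}\bigl(1-A\,\ell_t(A)\bigr)
\]
is a polynomial in $A$ of degree at most $2T$ with value $1$ at $0$. As $p$ ranges over the rationals in $[0,1]$, the values of $A$ are dense in $[\lambda,\lambda+2\sqrt\nu]$. This interval has $\vartheta=u$, so $\mathcal E_T\ge1/\cosh2Tu$. For a stationary method, the polynomial is the $T$-th power of a polynomial of degree at most two, so $\mathcal E_T\ge(\cosh2u)^{-T}$.

Conversely, Lemma~\ref{lem:spec}(a) places the spectrum of $B[1/y]$ in $[a,b]=[1,(1+s)^2/(1+2s)]$. Here
\[
\frac{b+a}{b-a}=\frac{s^2+4s+2}{s^2}=\cosh2u .
\]
By \eqref{eq:cheb}, the steps $\eta_t=1/x_{t+1}$ attain the first bound. The constant step $2/(a+b)$ attains the second. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rec}}\label{pf:rec}

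Let $C=\frac56B$. The hypothesis says that $\norm{(I+C)^{1/2}W}\le1$. By continuity, we may assume that this inequality is strict and that $W$ is invertible. Then
\[
N\doteq W^{-2}-I\succ C\succeq0,\qquad W^2=(I+N)^{-1}.
\]
Given a vector $e$, put
\[
x=W^2e,\qquad g=Cx,\qquad z=W'e=W^2(x-\tfrac65g).
\]
We must show that $\norm z^2+\frac{32}5z^\top Cz\le\norm e^2$.

From $CN^{-1}C\preceq C$ we get $g^\top N^{-1}g\le g^\top x$. With $v=z-\frac34x$, it follows that
\begin{align*}
z^\top Cz&=v^\top Cv+\tfrac32z^\top g-\tfrac9{16}g^\top x\\
&\le v^\top Nv+\tfrac32z^\top g-\tfrac9{16}g^\top N^{-1}g .
\end{align*}
We now treat $x$ and $g$ as independent vectors and work in an orthonormal eigenbasis of $N$. In a coordinate with eigenvalue $y>0$, we have $e=(1+y)x$ and $z=(x-1.2g)/(1+y)$. It suffices to prove that
\[
D\doteq e^2-z^2-0.4y(4z-3x)^2-9.6zg+3.6g^2/y\ge0 .
\]
All decimals here and below are exact. Expanding gives $(1+y)^2D=c_1x^2-2c_2xg+c_3g^2$, where
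\begin{align*}
c_1&=y\,(3.6+8.4y+0.4y^2+y^3),\\
c_2&=3.6+2.88y+5.76y^2,\\
c_3&=(3.6+17.28y+5.904y^2)/y .
\end{align*}
We have $c_1>0$ and
\begin{align*}
c_1c_3-c_2^2={}&71.712y+118.08y^2\\
&+y^3(26.928-13.536y+5.904y^2).
\end{align*}
The last quadratic has negative discriminant. Hence $c_1c_3>c_2^2$ and $D\ge0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cheb}}\label{pf:cheb}

We view the product as the solution of a difference equation and study it through a matrix factorization, an approach that goes back to Birkhoff~\cite{birkhoff}. We use the following classical theorem~\cite{cg}.

\emph{Spectral factorization.} Let $J$ be a H\"older continuous, Hermitian positive definite matrix function on the circle $\mathbb R\cup\{\infty\}$. Then $J=GG^*$ on that circle, where $G$ and $G^{-1}$ are analytic in the upper half-plane and continuous on its closure, including $\infty$.

We may assume that the $p_k$ are distinct. Put $h=\pi/T$ and $\theta_j=(j-\frac12)h$, and define
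\begin{gather*}
x(\theta)=\tfrac{b+a}2-\tfrac{b-a}2\cos\theta,\qquad \Phi(\theta)=F(x(\theta)),\\
M(\theta)=\Phi(\theta+\theta_1)\cdots\Phi(\theta+\theta_T).
\end{gather*}
Our task is to bound $\norm{M(0)}$.

In the region $0\le\operatorname{Re}\theta\le\pi$, the only possible singularities of $\Phi$ are simple poles at $\pm\ii\xi_k$, where
\[
\xi_k=\arcosh\frac{b+a+2p_k}{b-a}\ge\vartheta>0 .
\]
Also, $\Phi(\theta)\to I$ uniformly as $|\operatorname{Im}\theta|\to\infty$.

Let $\Omega$ be the strip $|\operatorname{Re}\theta|<h/2$, and write $\theta^\pm=\pm h/2+\ii\xi$, $\xi\in\mathbb R$, for the points of its edges. The map $\omega=-e^{2\ii T\theta}$ sends $\Omega$ conformally onto $\mathbb C\setminus[0,\infty)$. The points $\theta^-$ and $\theta^+$ go to the upper and lower sides of the cut at $\omega=e^{-2T\xi}$. The reflection $\theta\mapsto-\bar\theta$ becomes $\omega\mapsto\bar\omega$, and $\theta=0$ goes to $\omega=-1$.

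\emph{Step 1: Factorization.} Define
\[
J(e^{-2T\xi})=\Phi(\pi+\ii\xi),\qquad J=I\ \text{ on }(-\infty,0]\cup\{\infty\}.
\]
We have $x(\pi+\ii\xi)\ge b$, and $F$ is nondecreasing on $(0,\infty)$, so $J\succ0$. For large $|\xi|$, the matrix $\Phi(\pi+\ii\xi)$ is an analytic function of $e^{-|\xi|}$ with value $I$ at $0$. Hence $J$ is H\"older continuous with exponent $1/(2T)$, and we may write $J=GG^*$.

Set $U=G(\omega)$ in the upper half-plane and $U=(G(\bar\omega)^*)^{-1}$ in the lower one. These definitions agree on the negative axis, where $GG^*=I$. So $U$, viewed as a function of $\theta$, is analytic in $\Omega$, and it is bounded and continuous on $\overline\Omega$. By construction,
\begin{equation}\label{eq:U}
U(\theta^-)=\Phi(\pi+\ii\xi)U(\theta^+),\qquad U(-\bar\theta)^*U(\theta)=I .
\end{equation}
In particular, $U(0)$ is unitary.

\emph{Step 2: A rational function.} Consecutive angles $\theta_j$ differ by $h$. Therefore
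\[
M(\theta^-)\Phi(\pi+\ii\xi)=\Phi(\ii\xi)M(\theta^+),
\]
as both sides equal $\Phi(\ii\xi)\Phi(h+\ii\xi)\cdots\Phi(\pi+\ii\xi)$. Fix a complex unit vector $v$ and let $\psi(\theta)=M(\theta)U(\theta)v$. By \eqref{eq:U},
\[
\psi(\theta^-)=\Phi(\ii\xi)\psi(\theta^+).
\]
The function $\psi$ is analytic in $\Omega$. It is continuous on $\overline\Omega$, except possibly at the points $-h/2\pm\ii\xi_k$, where the first factor of $M$ may have a simple pole.

Now define the analytic function
\[
q(\theta)=\psi(-\bar\theta)^*\psi(\theta),\qquad\theta\in\Omega .
\]
Since $\Phi(\ii\xi)$ is Hermitian, for $\xi\ne\pm\xi_k$ we have
\begin{equation}\label{eq:q}
q(\theta^-)=q(\theta^+)=\psi(\theta^+)^*\,\Phi(\ii\xi)\,\psi(\theta^+).
\end{equation}
From here on we regard $q$ as a function of $\omega$. By \eqref{eq:q} and Morera's theorem, it extends analytically across the positive axis, except at the points $e^{\pm2T\xi_k}$. Near each of these points, $|q|$ is at most a constant divided by the distance to the point. So these singularities are at most simple poles. As $\omega\to0$ or $\omega\to\infty$, we have $M\to I$, and \eqref{eq:U} gives $q\to1$. Hence $q$ is rational.

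\emph{Step 3: Signs of the residues.} The function $\frac12(q(\omega)+q(1/\omega))$ is a rational function $Q$ of $\zeta=\frac12(\omega+1/\omega)$. By Step 2,
\[
Q(\zeta)=1-\sum_k\frac{c_k}{\zeta_k-\zeta},\qquad \zeta_k=\cosh2T\xi_k .
\]
As $|\xi|$ increases to $\xi_k$, the number $x(\ii\xi)+p_k$ decreases to $0$. The singular term $-K_k/(x(\ii\xi)+p_k)$ of $\Phi(\ii\xi)$ is then negative semidefinite, and $\psi(\theta^+)$ stays bounded. By \eqref{eq:q}, $Q(\zeta)$ is real and bounded above as $\zeta$ increases to $\zeta_k$. Thus $c_k\ge0$.

At $\xi=0$, equation \eqref{eq:q} gives
\[
Q(1)=\psi(h/2)^*F(a)\psi(h/2)\le0,
\]
that is, $\sum_kc_k/(\zeta_k-1)\ge1$. Let $\zeta_*=\cosh2T\vartheta$, so that $\zeta_k\ge\zeta_*>1$. Then
\begin{align*}
\norm{M(0)U(0)v}^2&=Q(-1)=1-\sum_k\frac{c_k}{\zeta_k-1}\cdot\frac{\zeta_k-1}{\zeta_k+1}\\
&\le1-\frac{\zeta_*-1}{\zeta_*+1}=\frac1{\cosh^2T\vartheta}.
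\end{align*}
Since $U(0)$ is unitary and $v$ is arbitrary, the lemma follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:R}}\label{pf:R}

Note that $\alpha\le1/L$. Let $B_k=B[\phi_{\alpha,R^{(k)}}]$. The list $\Sigma_k$ multiplies the error by the symmetric matrix $W_k$, where
\[
W_0=I-B_0,\qquad W_k=W_{k-1}^2(I-B_k)W_{k-1}^2 .
\]
With $\sigma_0=2$ and $\sigma_k=16/3$ for $k\ge1$, we claim that
\begin{equation}\label{eq:inv}
W_k(I+\sigma_kB_k)W_k\preceq I .
\end{equation}
Lemma~\ref{lem:spec}(c) gives $0\preceq B_0\preceq\frac32I$. The case $k=0$ follows, since $(1-\beta)^2(1+2\beta)=1-\beta^2(3-2\beta)\le1$ for $\beta\le\frac32$.

By \eqref{eq:phi}, $\phi_{\alpha,R}(y)/R$ is nonincreasing in $R$ for $y\in[0,L]$. Therefore
\[
\tfrac56B_{k+1}\preceq\tfrac56\,\frac{R^{(k+1)}}{R^{(k)}}B_k\preceq\sigma_kB_k .
\]
So \eqref{eq:inv} for $k$ gives the hypothesis of Lemma~\ref{lem:rec} with $W=W_k$ and $B=B_{k+1}$. Its conclusion is \eqref{eq:inv} for $k+1$.

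Lemma~\ref{lem:spec}(c) and the choice of $K$ give $B_K\succeq\frac23I$. Hence $\norm{W_K}^2\le9/41<1/4$.

It remains to count. For $k\ge1$ we have $R^{(k+1)}-1\ge\frac{32}5(R^{(k)}-1)$. Thus $R^{(k)}\ge(32/5)^{k-1}R^{(0)}$, and $\alpha R^{(k)}\lambda\ge(32/5)^{k-1}/s$. The minimality of $K$ gives $(32/5)^{K-2}\le2s$. The length of $\Sigma_K$ is therefore
\[
\frac{4^{K+1}-1}3\le\frac{64}3(2s)^\gamma\le36s^\gamma .
\]
Since $R^{(k+1)}\ge6R^{(k)}$ for $k\ge1$, the local work per cycle is
\[
4^KR^{(0)}+\sum_{k=1}^K4^{K-k}R^{(k)}\le2R^{(K)}+3R^{(K)} .
\]
Minimality and $s\ge1$ give $\alpha R^{(K)}\lambda\le64/5$. Also, $1/\alpha\le L+\sqrt\nu\le\frac32L$. Hence $5R^{(K)}\le96\kappa$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mu}}\label{pf:mu}

Let
\[
F(x)=I-A^{1/2}\,\E\bigl[(A_i-\lambda I+xI)^{-1}\bigr]A^{1/2}.
\]
The spectral decompositions of the matrices $A_i-\lambda I\succeq0$ show that $F$ has the form required in Lemma~\ref{lem:cheb}. Take $a=\lambda$ and $b=\lambda+\bar\mu$. Lemma~\ref{lem:spec}(a) gives $F(a)\preceq0$. Since
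\[
\bar\mu(\lambda+\bar\mu)=\nu\,\frac{4s^2+4s+2}{4s^2+4s+1}>\nu,
\]
Lemma~\ref{lem:spec}(b) gives $F(b)\succ0$.

By \eqref{eq:mu}, $\lambda+\mu_t=x_{T-t}$, so $e_T=F(x_1)\cdots F(x_T)e_0$. Moreover,
\[
\cosh\vartheta=1+\frac{2\lambda}{\bar\mu}=\Bigl(1+\frac1s\Bigr)^2=\cosh^2u\ge\cosh(\sqrt2\,u),
\]
where the last step compares Taylor coefficients. Lemma~\ref{lem:cheb} now proves the first claim.

For finite $R$, write $B_t=B[1/(y+\mu_t)]$ and $\tilde B_t=B[\phi_{\alpha_t,R}(y+\mu_t)]$. Since $\mu_t\le\sqrt\nu\le L$, equation \eqref{eq:phi} and Lemma~\ref{lem:spec}(a) give
\[
\bigl(1-e^{-R/(2\kappa)}\bigr)B_t\preceq\tilde B_t\preceq B_t\preceq B[1/y]\preceq(1+s)I .
\]
Thus $I-B_t$ and $I-\tilde B_t$ have norm at most $1+s$, and their difference has norm at most $(1+s)e^{-R/(2\kappa)}$. Replacing the $T$ factors one at a time proves the second claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alpha}}\label{pf:alpha}

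The $A_i$ have a common orthonormal eigenbasis. Fix one basis vector, and let $\beta(\tau)$ be the corresponding eigenvalue of $B[\phi_{\tau/R,R}]$. For $0\le\tau\le1/\lambda$ we have $\tau/R\le1/L$. By \eqref{eq:phi}, $\beta$ is concave and nondecreasing on this range, with $\beta(0)=0$. We bound
\[
\Pi\doteq\prod_{j=1}^T|1-\beta(1/x_j)|
\]
according to the behavior of $\beta$ on $\mathcal I=[1/(\lambda+2\sqrt\nu),1/\lambda]$.

Suppose that $\beta(\tau_*)=1$ for some $\tau_*\in\mathcal I$. Concavity and monotonicity give $|1-\beta(\tau)|\le|1-\tau/\tau_*|$ on $\mathcal I$. By \eqref{eq:cheb}, $\Pi\le1/\cosh Tu$.

Suppose that $\beta>1$ on $\mathcal I$. Lemma~\ref{lem:spec}(c) gives $\Pi\le\prod_j\sqrt\nu/(2x_j)$. Comparing leading coefficients in \eqref{eq:cheb} shows that this product equals $1/(2\cosh Tu)$.

Suppose that $\beta<1$ on $\mathcal I$. Lemma~\ref{lem:spec}(c) gives $\beta(1/\lambda)\ge\frac12$, so concavity gives $0<1-\beta(\tau)\le1-\tau\lambda/2$ on $\mathcal I$. By \eqref{eq:cheb} with $c=\lambda/2$, we obtain $\Pi\le\cosh Tu'/\cosh Tu$, where $u'=\arcosh(1+\frac1{2s})$.

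In all three cases, $\Pi\le2e^{-T(u-u')}$. Finally,
\[
u-u'\ge\frac{\cosh u-\cosh u'}{\sinh u}=\frac1{2\sqrt{2s+1}},
\]
which completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{done} C.~T. Dinh, N.~H. Tran, T.~D. Nguyen, W.~Bao, A.~Rezaei Balef, B.~B. Zhou, and A.~Y. Zomaya, ``DONE: Distributed approximate Newton-type method for federated edge learning,'' arXiv:2012.05625, 2020.

\bibitem{dane} O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.

\bibitem{fedlin} A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' in \emph{NeurIPS}, 2021.

\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.

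\bibitem{giant} S.~Wang, F.~Roosta-Khorasani, P.~Xu, and M.~W. Mahoney, ``GIANT: Globally improved approximate Newton method for distributed optimization,'' in \emph{NeurIPS}, 2018.

\bibitem{jiang} X.~Jiang, A.~Rodomanov, and S.~U. Stich, ``Federated optimization with doubly regularized drift correction,'' arXiv:2404.08447, 2024.

\bibitem{sharp} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.

\bibitem{as} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.

\bibitem{disco} Y.~Zhang and L.~Xiao, ``DiSCO: Distributed optimization for self-concordant empirical loss,'' in \emph{ICML}, 2015.

\bibitem{kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari, ``Optimal gradient sliding and its application to distributed optimization under similarity,'' in \emph{NeurIPS}, 2022.

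\bibitem{sdane} X.~Jiang, A.~Rodomanov, and S.~U. Stich, ``Stabilized proximal-point methods for federated optimization,'' in \emph{NeurIPS}, 2024.

\bibitem{proxskip} K.~Mishchenko, G.~Malinovsky, S.~U. Stich, and P.~Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{ICML}, 2022.

\bibitem{young} D.~Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{Journal of Mathematics and Physics}, vol.~32, pp.~243--255, 1953.

\bibitem{silver} J.~M. Altschuler and P.~A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' \emph{J. ACM}, vol.~72, 2025.

\bibitem{grimmer} B.~Grimmer, K.~Shu, and A.~L. Wang, ``Composing optimized stepsize schedules for gradient descent,'' preprint, 2024.

\bibitem{pep} Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol.~145, pp.~451--482, 2014.

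\bibitem{axelsson} O.~Axelsson, \emph{Iterative Solution Methods}. Cambridge University Press, 1994.

\bibitem{birkhoff} G.~D. Birkhoff, ``The generalized Riemann problem for linear differential equations and the allied problems for linear difference and $q$-difference equations,'' \emph{Proc. Amer. Acad. Arts Sci.}, vol.~49, pp.~521--568, 1913.

\bibitem{cg} K.~Clancey and I.~Gohberg, \emph{Factorization of Matrix Functions and Singular Integral Operators}. Birkh\"auser, 1981.

\end{thebibliography}
\end{document}
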